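# Identifiability of Dynamic Independent Component Analysis: Any Number of Arbitrarily Fast Sources Observed by a Few Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent Component Analysis rests on the theorem that a static mixture of non-Gaussian sources has no false solutions. A counterpart is proved for mixtures whose mixing matrix may change at every sample. Each source moves at arbitrary speed over an unknown path, surface or volume, and its mixing vector is an unknown smooth function of its position. The signals are Gaussian scale mixtures. They must either be peaky, as Laplacian signals are, or move widely, in which case they may be Gaussian. Under explicit nondegeneracy conditions, the distribution of a single sample determines the number of sources, their mixing vectors at all positions and their signal distributions, up to order and scale, even in unknown Gaussian noise. For independent movements it determines the whole model, and hence the optimum time-invariant beamformers. The number of sensors needed does not depend on the number of sources. For complex-valued sources on paths, two sensors suffice for the first statement and three for the second. A two-sensor estimator is shown to recover all paths at a polynomial rate without initialization. No such rate is possible for Gaussian sources.

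**Index Terms:** Blind Source Separation, Independent Component Analysis, Identifiability, Moving Sources, Underdetermined Mixtures

## I. Introduction

Independent Component Analysis (ICA) deals with observations

$$\mathbf x^n=\mathbf A^n\mathbf s^n,\qquad n=1,\dots,N,$$

where $\mathbf s^n$ has independent elements. When $\mathbf A^n$ is constant and the sources are non-Gaussian, the distribution of $\mathbf x^n$ determines the directions of the mixing vectors [2]. This remains true with more sources than sensors [3], [4].

Koldovský, Kautský, Tichavský, Čmejla and Málek [1] extended ICA to mixtures that change over $T$ blocks but admit a constant separating vector (CSV). They closed with two questions. Which moving sources can a time-invariant beamformer extract? And is the dynamic problem, like the static one, free of false solutions? If every block is long enough to reveal its own distribution, the static theorem applies block by block. The difficulty lies in short blocks, and in the extreme case $T=N$.

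Identifiability conditions for CSV and its variants have been derived from the Fisher information [5]–[7]. They are local, and they concern one source that has a constant separating vector. Global results are known for additive nonlinear mixtures [8], [9]. These require the mixing to be at least locally invertible, so the number of sensors must grow with the number of sources. Sparsity-based methods [10] avoid this by assuming that the sources are active one at a time.

The following example shows that the static theorem does not simply carry over. Let $\epsilon_1,\dots,\epsilon_4$ be independent random signs, redrawn at every sample, and let $\mathbf b_1,\dots,\mathbf b_4\in\mathbb R^2$ be generic. Then

$$\epsilon_1(\mathbf b_1+\epsilon_1\epsilon_2\mathbf b_2)+\epsilon_3(\mathbf b_3+\epsilon_3\epsilon_4\mathbf b_4)=\epsilon_1(\mathbf b_1+\epsilon_1\epsilon_3\mathbf b_3)+\epsilon_2(\mathbf b_2+\epsilon_2\epsilon_4\mathbf b_4).$$

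Each side is a determined mixture of two independent binary sources, each hopping between two positions. The two explanations share no mixing direction.

This paper proves that false solutions disappear within a broad class of models with super-Gaussian signals and smooth regions of movement. The speed of movement and the number of sources are unrestricted. No source needs a constant separating vector, and no source is ever silent.

The idea is to weight the samples by a rapidly oscillating function of the output of one fixed beamformer. The weight effectively switches off every source except one, whose set of mixing vectors is tangent to the null of the beamformer. The tools are classical. Characteristic functions away from the origin have been used in static ICA [11], [12]. Our statistic is a wave packet [13], its analysis follows the idea of microlocal ellipticity [14], and Proposition 4 is a form of projective biduality [15]. We prove what is needed from these sources.

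Section II gives the model. Section III contains the identifiability theorem, Section IV analyzes an estimator, and Section V concludes.

### Nomenclature and conventions

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, with real dimension $\beta=1$ or $2$. Dimensions, tangent spaces and orthogonality refer to the real inner product $\langle\mathbf u,\mathbf v\rangle=\Re\{\mathbf u^H\mathbf v\}$. The direction of $\mathbf a\ne\mathbf 0$, as a point of projective space over $\mathbb F$, is $[\mathbf a]$. Smooth means $C^\infty$. The positive constants $c,C$ may change from line to line.

## II. Problem Formulation

### A. Mixing and source model

One sample from $d\ge2$ sensors is

$$\mathbf x=\sum_{j=1}^m\mathbf y_j+\mathbf z,\qquad \mathbf y_j=s_j\,\mathbf a_j(\theta_j).\tag{1}$$

We call $\mathbf y_j$ the image of source $j$. The ingredients are as follows.

- The position $\theta_j$ ranges over $\Theta_j\subset\mathbb R^{p_j}$, the closure of a bounded connected open set with smooth boundary. A static source has $p_j=0$, and a source on a path has $p_j=1$.
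- The map $\mathbf a_j:\Theta_j\to\mathbb F^d\setminus\{\mathbf 0\}$ is smooth, and $\theta\mapsto[\mathbf a_j(\theta)]$ is an embedding. Its range $\Gamma_j$ is the *track* of the source.
- The vector $(\theta_1,\dots,\theta_m)$ has a smooth positive density $q$ on $\prod_j\Theta_j$. The movements may be mutually dependent.
- The signals are $s_j=\sqrt{v_j}\,g_j$, where $v_j>0$ is random and $g_j$ is standard Gaussian in $\mathbb F=\mathbb R^\beta$.
- The background $\mathbf z$ is zero-mean Gaussian. Its covariance $\boldsymbol\Sigma$, as a real vector, is arbitrary and may vanish.

The position vector, all $v_j$, all $g_j$ and $\mathbf z$ are independent. Everything is unknown, including $m$ and the $p_j$.

Only the distribution of one sample is specified. Therefore, (1) covers every stationary process with this marginal, whatever its speed of movement or block length.

### B. Beamformers touching a source

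The image $\mathbf y_j$ lies on the cone

$$\mathcal X_j=\{s\,\mathbf a_j(\theta):\ s\ne0,\ \theta\in\Theta_j\}.$$

This is a manifold of dimension $k_j=p_j+\beta$, possibly with boundary. With respect to its surface measure, $\mathbf y_j$ has a continuous positive density $f_j$.

A beamformer $\mathbf w\neq\mathbf 0$ *touches* source $j$ at an interior point $\mathbf y=s\mathbf a_j(\theta)$ if it is orthogonal to the tangent space of $\mathcal X_j$ there, that is,

$$\mathbf w^H\mathbf a_j(\theta)=0,\qquad\langle\mathbf w,s\nabla\mathbf a_j(\theta)\rangle=\mathbf 0.$$

Let $\mathcal D_j$ consist of all touching beamformers, together with those orthogonal to a tangent space of the boundary $\partial\mathcal X_j$.

At a contact, the function $\langle\mathbf w,\cdot\rangle$ has a critical point on $\mathcal X_j$, and its Hessian annihilates the radial direction. In the remaining variables, $\theta$ and the phase of $s$, the Hessian is

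$$\mathbf H\quad(\mathbb F=\mathbb R),\qquad\begin{pmatrix}\mathbf H&\mathbf b\\ \mathbf b^T&0\end{pmatrix}\quad(\mathbb F=\mathbb C),\tag{2}$$

where $\mathbf H=\langle\mathbf w,s\nabla^2\mathbf a_j\rangle$ and $\mathbf b=\langle\mathbf w,\mathrm is\nabla\mathbf a_j\rangle$. The contact is *regular* if (2) is nonsingular. Every contact with a static source counts as regular.

A position is *regular* if it has a regular contact. Two distinct positions of one source are *linked* if one beamformer has regular contacts at both, and the $\mathbb F$-span of their mixing vectors contains no mixing vector of another source.

### C. Conditions

- **(A1)** Each source is peaky or moves widely. *Peaky* means that $\Pr(v_j\le\varepsilon)\ge\varepsilon^{\kappa}$ for some $\kappa>0$ and all small $\varepsilon$. *Moving widely* means that every $\mathbf w$ satisfies $\mathbf w^H\mathbf a_j(\theta)=0$ for some $\theta$.
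- **(A2)** The intersection of two tracks is nowhere dense in each of them, and their tangent spaces differ at common points.
- **(A3)** Regular positions are dense in each $\Theta_j$.
- **(A4)** For each moving source, linked pairs are dense in $\Theta_j\times\Theta_j$.

All densities proportional to $\exp(-|s|^\alpha)$ with $0<\alpha<2$ are peaky. Indeed, their representation through a positive stable law [16] gives $\Pr(v\le\varepsilon)\asymp\varepsilon^{(\alpha+\beta)/2}$. In the real case, wide movement means that the convex hull of $\mathbf a_j(\Theta_j)$ contains the origin. Condition (A2) allows tracks to cross. For a real path, (A3) says that no piece of the track is straight.

Conditions (A3) and (A4) are typical once $d$ exceeds a bound that does not involve $m$. Let $p=\max_jp_j$.

**Proposition 1.** *If $\mathbb F=\mathbb C$ and $p\le1$, then (A3) always holds. In general, add to each $\mathbf a_j$ a polynomial of degree at most five. For almost all sufficiently small coefficients,*

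1. *(A3) holds if $\beta(d-1)>p$;*
2. *(A4) holds if $\beta(d-2)>2p$, or if $\mathbb F=\mathbb C$, $p=1$ and $d\ge3$.*

*Proof:* See Appendix A.

The following numbers of sensors are thus sufficient.

| Setting | (A3) | (A4) |
|---|---|---|
| Complex, paths | 2 | 3 |
| Complex, three-dimensional regions | 3 | 6 |
| Real, paths | 3 | 5 |

## III. Identifiability

### A. Main result

**Theorem 1.** *Let two models (1) satisfy (A1)–(A3) and give the same distribution of $\mathbf x$. Mark the second model by tildes.*

*(a) Then $\tilde m=m$ and $\tilde{\boldsymbol\Sigma}=\boldsymbol\Sigma$. After reordering the sources and smoothly changing the position coordinates of each,*

$$\tilde\Theta_j=\Theta_j,\qquad\tilde{\mathbf a}_j(\theta)=c_j(\theta)\,\mathbf a_j(\theta),$$

*where $|c_j(\theta)|$ is a constant and $|c_j|\tilde s_j$ has the distribution of $s_j$.*

*(b) Suppose also that the positions are independent in both models and that one model satisfies (A4). Then $\tilde q=q$. Consequently, the joint distribution of $(\mathbf y_1,\dots,\math y_m,\mathbf z)$ is the same in both models.*

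The remaining ambiguities cannot be removed. They are the order, one scale per source, the coordinates of the positions, and a phase that a circular signal absorbs.

### B. Switching off the other sources

For a set $J$ of sources, let $P$ be the characteristic function of $\sum_{j\in J}\mathbf y_j$, possibly conditional on the position of one source outside $J$. It is positive, because

$$P(\boldsymbol\zeta)=\mathrm E[e^{-Z}],\qquad Z=\sum_{j\in J}Z_j,\qquad Z_j=\tfrac12v_j|\boldsymbol\zeta^H\mathbf a_j(\theta_j)|^2.\tag{3}$$

**Proposition 2.** *Under (A1), there is $\gamma\ge1$ such that*

$$c(1+\|\boldsymbol\zeta\|)^{-\gamma}\le P(\boldsymbol\zeta)\le1.\tag{4}$$

*If $\mathbf w_0\neq\mathbf 0$ lies outside $\mathcal D_j$ for all $j\in J$, then*

$$|\partial_{\mathbf w}^{\alpha}P(\lambda\mathbf w)|\le C_\alpha(\log\lambda)^{|\alpha|}P(\lambda\mathbf w)\tag{5}$$

*for $\mathbf w$ near $\mathbf w_0$, all $\lambda\ge2$ and all multi-indices $\alpha$. The constants do not depend on the conditioning position.*

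*Proof:* See Appendix B.

Let $\chi$ be the convolution of a nonnegative, nonzero, smooth, compactly supported radial function with itself. Its transform

$$\psi(\mathbf u)=\int\chi(\boldsymbol\eta)e^{\mathrm i\langle\boldsymbol\eta,\mathbf u\rangle}d\boldsymbol\eta$$

is a nonnegative radial Schwartz function. Let $\omega_k>0$ be its integral over a $k$-dimensional subspace. With $\mathbf x_0=\sum_j\mathbf y_j$ and $\rho=\lambda^{2/3}$, define

$$M_\lambda(\mathbf y,\mathbf w)=\mathrm E\Big[\psi\big(\rho(\mathbf x_0-\mathbf y)\big)\,e^{\mathrm i\lambda\langle\mathbf w,\mathbf x_0-\mathbf y\rangle}\Big].\tag{6}$$

**Proposition 3.** *Assume (A1), let $\mathbf y,\mathbf w\neq\mathbf 0$, and let $\lambda\to\infty$.*

*(i) If $\mathbf w$ lies outside every $\mathcal D_i$, then $M_\lambda(\mathbf y,\mathbf w)=O(\lambda^{-r})$ for every $r$.*

*(ii) If $\mathbf w$ touches source $j$ at $\mathbf y=s\mathbf a_j(\theta)$ and lies outside $\mathcal D_i$ for all $i\ne j$, then*

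$$M_\lambda(\mathbf y,\mathbf w)=\big(\omega_{k_j}f_j(\mathbf y)+o(1)\big)\,\rho^{-k_j}P_\theta(\lambda\mathbf w),\tag{7}$$

*where $P_\theta$ is the characteristic function of $\sum_{i\ne j}\mathbf y_i$ given $\theta_j=\theta$.*

*Proof:* See Appendix C.

All other sources enter (7) through one positive factor. This is why their number does not matter.

### C. Choice of the beamformer

We need beamformers that touch only one source. Let $\mathbf w_0$ have a regular contact with a moving source $j$ at $\mathbf y_0$.

Restrict $\langle\mathbf w,\cdot\rangle$ to the slice $\{\mathbf y\in\mathcal X_j:\|\mathbf y\|=\|\mathbf y_0\|\}$. For $\mathbf w=\mathbf w_0$, it has a nondegenerate critical point at $\mathbf y_0$. The implicit function theorem continues this point to a smooth critical point $\mathbf y(\mathbf w)$. The critical value $\langle\mathbf w,\mathbf y(\mathbf w)\rangle$ has gradient $\mathbf y(\mathbf w)\neq\mathbf 0$.

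Hence the zero set of the critical value near $\mathbf w_0$ is a hypersurface $\mathcal H$, which we call the *sheet* of the contact. Each $\mathbf w\in\mathcal H$ touches source $j$ at $\mathbf y(\mathbf w)$, and the normal space of $\mathcal H$ there is $\mathbb R\mathbf y(\mathbf w)$.

For a static source, the sheet is $\{\mathbf w\neq\mathbf 0:\mathbf w^H\mathbf a_j=0\}$, with $\mathbf y(\mathbf w)=\mathbf y_0$ and normal space $\mathbb F\mathbf y_0$.

**Proposition 4.** *Let $\mathcal H\subset\mathbb F^d\setminus\{\mathbf 0\}$ be a smooth submanifold, none of whose normal spaces meets $\mathcal X_i$. Then $\mathcal H\cap\mathcal D_i$ has measure zero in $\mathcal H$.*

*Proof:* Let $\mathcal Y$ be the interior or the boundary of $\mathcal X_i$. Consider $G(\mathbf y,\mathbf w)=\langle\mathbf w,\mathbf y\rangle$ on $\mathcal Y\times\mathcal H$. By assumption, $d_{\mathbf w}G$ never vanishes, so $\{G=0\}$ is a manifold.

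Suppose that $\mathbf w$ is orthogonal to the tangent space of $\mathcal Y$ at $\mathbf y$. Then $d_{\mathbf y}G=0$. Also $G=0$, because this tangent space contains $\mathbf y$. The differential of the projection $\{G=0\}\to\mathcal H$ therefore has range $\ker d_{\mathbf w}G$, so $\mathbf w$ is a critical value. Sard's theorem finishes the proof. ∎

Tracks are compact, so applying Proposition 4 to a small piece of a sheet gives the following rule.

> **(R)** Take a regular contact $(\mathbf y_0,\mathbf w_0)$ and finitely many sources, from either model, whose tracks avoid $[\mathbf y_0]$. There are contacts $(\mathbf y,\mathbf w)$ arbitrarily close to it for which $\mathbf w$ lies outside the sets $\mathcal D$ of all these sources.

### D. Proof of Theorem 1

*1) Background.* By (4),

$$\langle\mathbf w,\boldsymbol\Sigma\mathbf w\rangle=-2\lim_{\lambda\to\infty}\lambda^{-2}\log\mathrm E\big[e^{\mathrm i\lambda\langle\mathbf w,\mathbf x\rangle}\big].$$

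Hence $\tilde{\boldsymbol\Sigma}=\boldsymbol\Sigma$. Dividing out the Gaussian factor shows that both models have the same distribution of $\mathbf x_0$, and so the same $M_\lambda$.

*2) Union of the tracks.* Take a regular contact $(\mathbf y_0,\mathbf w_0)$ with source $j$ such that $[\mathbf y_0]$ lies on no other $\Gamma_i$. By (A2) and (A3), such directions are dense in $\Gamma_j$.

Suppose that $[\mathbf y_0]$ lies on no $\tilde\Gamma_i$. By (R), there is a contact $(\mathbf y,\mathbf w)$ with $\mathbf w$ outside all $\mathcal D_i$, $i\ne j$, and outside all $\tilde{\mathcal D}_i$. In the first model, (4) and (7) give

$$|M_\lambda(\mathbf y,\mathbf w)|\ge c\lambda^{-\gamma-k_j}$$

for large $\lambda$. This contradicts Proposition 3(i) for the second model.

Taking closures gives $\Gamma_j\subset\bigcup_i\tilde\Gamma_i$. By symmetry, both models have the same union $\Gamma$ of tracks.

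*3) Individual tracks.* Call a point of $\Gamma$ simple for a model if it is interior to one of its tracks and belongs to no other. By (A2), the simple points of each track form an open subset of $\Gamma$ that is dense in that track. Points simple for both models are therefore dense in every track of either model. Near such a point, $\Gamma$ is a manifold.

Form the pairs consisting of such a point and the tangent space of $\Gamma$ there, and take the closure of this set of pairs. In either model, the result is the union of the tracks, each lifted by its tangent spaces. The lifted tracks are compact and connected, and they are disjoint by (A2). They are thus the connected components of a set common to both models.

Consequently, $\tilde m=m$ and, after reordering, $\tilde\Gamma_j=\Gamma_j$. Two embeddings with the same range differ by a diffeomorphism. We may therefore take $\tilde\Theta_j=\Theta_j$ and $\tilde{\mathbf a}_j=c_j(\theta)\mathbf a_j$. The cones $\mathcal X_j$ and the sets $\mathcal D_j$ now agree in the two models.

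*4) Signals and gains.* Put $u=\tilde f_j/f_j$, a continuous positive function on $\mathcal X_j$. Let $\mathbf w$ touch source $j$ at $\mathbf y$ and lie outside the other sets $\mathcal D_i$. For $\tau>0$, it also touches at $\tau\mathbf y$, with the same position $\theta$. By (7),

$$\frac{f_j(\tau\mathbf y)}{f_j(\mathbf y)}=\lim_{\lambda\to\infty}\frac{M_\lambda(\tau\mathbf y,\mathbf w)}{M_\lambda(\mathbf y,\mathbf w)}=\frac{\tilde f_j(\tau\mathbf y)}{\tilde f_j(\mathbf y)}.\tag{8}$$

Both densities are invariant under multiplication by scalars of modulus one. Hence $u$ is constant on $\mathbb F\mathbf y\setminus\{\mathbf 0\}$. By (R), this holds for a dense set of directions, and by continuity it holds for all.

So $u$ depends only on $\theta$. The conditional distribution of the image given its direction is then the same in both models. It follows that $c_j(\theta)\tilde s_j$ is distributed as $s_j$ for almost every $\theta$, and by continuity for every $\theta$. Different positive multiples of $|\tilde s_j|$ have different distributions, so $|c_j|$ is constant. This proves (a).

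*5) Distribution of the positions.* With independent positions, $P_\theta$ in (7) does not depend on $\theta$. Let $\theta,\theta'$ be linked through $\mathbf w_0$, with sheets $\mathcal H,\mathcal H'$ and contact points $\mathbf y(\mathbf w),\mathbf y'(\mathbf w)$.

Since $\theta\ne\theta'$, the normals of the two sheets are linearly independent. Near $\mathbf w_0$, the intersection $\mathcal H\cap\mathcal H'$ is thus a manifold whose normal space is spanned by $\mathbf y(\mathbf w)$ and $\mathbf y'(\mathbf w)$. By the definition of a link and compactness of the tracks, these normal spaces miss the other cones.

Proposition 4 provides $\mathbf w\in\mathcal H\cap\mathcal H'$ arbitrarily close to $\mathbf w_0$ and outside all $\mathcal D_i$, $i\ne j$. For this $\mathbf w$, (8) holds with $\mathbf y(\mathbf w)$ and $\mathbf y'(\mathbf w)$ in place of $\mathbf y$ and $\tau\mathbf y$. Letting $\mathbf w\to\mathbf w_0$ yields $u(\theta)=u(\theta')$.

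By (A4), $u$ is constant. For a static source this is already known from Step 4. Both densities integrate to one, so $u=1$. Each image, and with it each position, has the same distribution in both models. Independence gives (b). ∎

### E. Relationship to optimum beamformers

In a noise-free mixture, $\mathbf w$ is a constant separating vector of source $j$ exactly when it nulls all the other tracks and no point of $\Gamma_j$. By part (a), the one-sample distribution determines which sources obey CSV, together with all their separating vectors.

Part (b) also covers sources that do not obey CSV. Assume finite variances, and put $\mathbf C_j=\mathrm E[\mathbf y_j\mathbf y_j^H]$ and $\mathbf C=\mathrm E[\mathbf x\mathbf x^H]$. The interference-to-signal ratio of a time-invariant beamformer,

$$\mathrm{ISR}_j(\mathbf w)=\frac{\mathbf w^H(\mathbf C-\mathbf C_j)\mathbf w}{\mathbf w^H\mathbf C_j\mathbf w},$$

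is then determined blindly for every $\mathbf w$. So are the best CSV approximation, its error, and the best nonlinear memoryless separator $\mathrm E[\mathbf y_j\mid\mathbf x]$.

Consistency follows as well. Take a class of models satisfying the assumptions of (b), with fixed $m$, that is compact for weak convergence of $(\mathbf y_1,\dots,\mathbf y_m,\mathbf z)$. Modulo order, the map to the distribution of $\mathbf x$ is a continuous injection, so it has a continuous inverse. Minimum-distance fitting in the Prokhorov metric is therefore consistent for every stationary ergodic process whose one-sample model lies in the class.

## IV. Proposed Estimator and Performance Analysis

We now give an explicit estimator for $\mathbb F=\mathbb C$ and $d=2$. Here each unit vector $\mathbf w$ nulls exactly one direction. Distances between directions are sines of angles. Let

$$\hat P(\boldsymbol\zeta)=\frac1N\sum_{n=1}^N\cos\langle\boldsymbol\zeta,\mathbf x^n\rangle,$$

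and let $\lambda\le N$ be the largest integer such that $\hat P\ge N^{-1/2}\log N$ on the ball $\|\boldsymbol\zeta\|\le2\lambda$. Define the spatial spectrum

$$S(\mathbf w)=\max_{\|\boldsymbol\eta\|\le\log\lambda}\frac{\hat P(\lambda\mathbf w)}{\hat P(\lambda\mathbf w+\boldsymbol\eta)}.$$

The estimate $\hat\Gamma$ consists of the directions nulled by unit vectors with $S(\mathbf w)\ge2$. It needs neither an initialization nor the number of sources.

**Proposition 5.** *Let the samples be independent and $\boldsymbol\Sigma=\mathbf 0$. Let the tracks be disjoint with $p_j\le1$, and let the signals be peaky with $\mathrm E[v_j^{1/2}+v_j^{-1/2}]<\infty$. With probability tending to one, $\hat\Gamma$ contains $\Gamma=\bigcup_j\Gamma_j$ and lies within distance*

$$C\,N^{-1/(2\gamma)}\log^3N$$

*of it, where $\gamma$ is the exponent in (4) for the whole mixture. This holds uniformly over a small $C^2$-neighborhood of the maps $\mathbf a_j$.*

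*Proof:* See Appendix D.

Peakiness cannot be dropped from this statement.

**Proposition 6.** *In the same sensor and sampling setting, let two Gaussian sources move independently on disjoint paths. Fix an integer $r\ge2$ and any $\kappa>0$. No estimator of $\Gamma$ has Hausdorff error at most $N^{-\kappa}$ with probability tending to one uniformly over a $C^r$-neighborhood of $\mathbf a_1$.*

*Proof:* See Appendix E.

## V. Conclusions

Within the class (A1)–(A3), dynamic ICA has no false solutions, even when the mixing matrix changes at every sample and the sources outnumber the sensors. This answers the identifiability question of [1] for that class. With independent movements and (A4), the data also determine how well any time-invariant beamformer extracts each source.

The theorem identifies the model, not the waveforms, and it compares models within the stated class. The sensor counts are not claimed to be minimal. The exponent $\gamma$ grows with the number of sources, so the rate in Proposition 5 is slow for large $m$.

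Identifiability remains open for sources that are neither peaky nor widely moving. Straight real-valued paths, sources sharing a piece of track, and the alignment of several datasets are also not covered.

## Appendix A: Proof of Proposition 1

Consider a complex path. The embedding property gives $\dot{\mathbf a}\notin\mathbb C\mathbf a$. Choose $\mathbf w$ with $\mathbf w^H\mathbf a=0\ne\mathbf w^H\dot{\mathbf a}$, and choose $s\neq0$ such that $s\,\mathbf w^H\dot{\mathbf a}$ is purely imaginary. This is a contact with $\mathbf b\ne0$, so (2) is nonsingular. Thus (A3) holds.

The same construction gives a common beamformer with regular contacts at two positions whenever neither derivative lies in the complex span of the two mixing vectors. For example, with $\mathbf a_j(\theta)=(1,e^{\mathrm i\theta},e^{2\mathrm i\theta})^T$ on disjoint arcs, all pairs of distinct interior positions are linked, by the ordinary and confluent Vandermonde determinants.

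For the general claims, fix one or two distinct interior positions of a moving source. By Hermite interpolation, the values and first two derivatives of $\mathbf a$ there depend affinely and surjectively on the added coefficients.

Let $\mathbf B$ be the real matrix whose columns are $\mathbf a$, its first derivatives and, in the complex case, $\mathrm i\mathbf a$, at these positions. The respective dimension inequality ensures that $\mathbf B$ has fewer than $\beta d$ columns. Fix a unit vector $\mathbf e$ and put

$$\mathbf w=\det(\mathbf B^T\mathbf B)\,\mathbf e-\mathbf B\operatorname{adj}(\mathbf B^T\mathbf B)\mathbf B^T\mathbf e.$$

This vector is orthogonal to the columns of $\mathbf B$. With $s=1$, the product of the determinants of (2) is a polynomial in the values and derivatives.

This polynomial is not identically zero. To see this, choose generic values subject to $\mathbf e^H\mathbf a=0$, generic first derivatives orthogonal to $\mathbf e$, and $\partial_l\partial_{l'}\mathbf a=\delta_{ll'}\mathbf e$. Then $\mathbf B$ has full column rank and $\mathbf w$ is a positive multiple of $\mathbf e$. Moreover, $\mathbf H$ is positive definite, and $\mathbf b\ne\mathbf 0$ in the complex case.

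Hence the required regular contacts exist for almost all coefficients. For two positions on a complex path with $d\ge3$, this follows directly from the criterion above.

Finally, the constant shifts of another map $\mathbf a_i$ that make it meet a given two-dimensional $\mathbb F$-subspace form a set of dimension at most $p+2\beta$. This is less than $\beta d$ in both cases of claim 2, so the set is null. By Fubini's theorem, for almost all coefficients, almost every position is regular or, respectively, almost every pair is linked. ∎

## Appendix B: Proof of Proposition 2

The conditional position densities are bounded below uniformly. It therefore suffices to prove (4) for one source and large $\lambda=\|\boldsymbol\zeta\|$.

For a peaky source, $Z_j$ is bounded on the event $v_j\le\lambda^{-2}$, which has probability at least $\lambda^{-2\kappa}$. For a widely moving source, take a zero $\theta_0$ of $\boldsymbol\zeta^H\mathbf a_j$. Then $Z_j$ is bounded when $v_j$ is at most its median and $\|\theta_j-\theta_0\|\le1/\lambda$. This event has probability at least $c\lambda^{-p_j}$. Thus (4) holds.

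For $\|\boldsymbol\zeta\|\le C\lambda$, it follows that

$$\mathrm E\big[(1+Z)^re^{-Z}\big]\le C_r(\log\lambda)^rP(\boldsymbol\zeta).\tag{9}$$

Indeed, the part with $Z\le(\gamma+1)\log\lambda$ obeys this bound directly. On the remaining part, the integrand is at most $C_r\lambda^{-\gamma}$, and (4) applies.

Now put $F_j(\theta,\mathbf w)=\mathbf w^H\mathbf a_j(\theta)$. Since $\mathbf w_0\notin\mathcal D_j$, the differential $d_\theta F_j$ is onto $\mathbb F$ at each zero of $F_j(\cdot,\mathbf w_0)$. At a boundary zero, its restriction to the boundary is already onto.

Let $\partial_l$ be the derivative in one real coordinate of $\mathbf w$. Near each zero, we can solve

$$(\partial_l+V_{jl})F_j=0$$

for a smooth vector field $V_{jl}$ on $\Theta_j$ that is tangent to the boundary and depends smoothly on $\mathbf w$. A partition of unity gives one such field on all of $\Theta_j$, satisfying the equation in a neighborhood of the zero set for all $\mathbf w$ near $\mathbf w_0$. Away from this neighborhood, $F_j$ is bounded away from zero. With $\boldsymbol\zeta=\lambda\mathbf w$, we obtain

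$$(\partial_l+V_{jl})Z_j=h_{jl}Z_j,$$

where $h_{jl}$ is smooth and does not depend on $\lambda$ or $v_j$.

The fields are tangent to the boundaries. The divergence theorem, applied in each position variable, therefore gives

$$\partial_l\int G\,d\theta=\int\Big[\partial_lG+\sum_{j\in J}\big(V_{jl}G+G\operatorname{div}V_{jl}\big)\Big]d\theta.$$

Start with $G$ equal to $e^{-Z}$ times the position density. By induction, $\partial^\alpha_{\mathbf w}P(\lambda\mathbf w)=\mathrm E[Q_\alpha e^{-Z}]$, where $Q_\alpha$ is a polynomial of degree at most $|\alpha|$ in the $Z_j$. Its coefficients are uniformly bounded because $q$ is smooth and positive. The integrand is bounded, which also justifies differentiating under the expectation over the $v_j$. Now (9) gives (5). ∎

## Appendix C: Proof of Proposition 3

Let $\mathbf r$ have a characteristic function $P$ satisfying (5) near $\mathbf w$. For a fixed vector $\mathbf u$, the definition of $\psi$ gives

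$$\mathrm E\Big[\psi\big(\rho(\mathbf r+\mathbf u)\big)e^{\mathrm i\lambda\langle\mathbf w,\mathbf r+\mathbf u\rangle}\Big]=P(\lambda\mathbf w)\,e^{\mathrm i\lambda\langle\mathbf w,\mathbf u\rangle}\,\psi_\lambda(\rho\mathbf u),\tag{10}$$

where $\psi_\lambda$ is the transform of

$$\chi(\boldsymbol\eta)\,\frac{P(\lambda\mathbf w+\rho\boldsymbol\eta)}{P(\lambda\mathbf w)}.$$

By (5), on the support of $\chi$ the ratio equals $\exp(O(\lambda^{-1/3}\log\lambda))$. Its derivatives of order $r\ge1$ are $O((\lambda^{-1/3}\log\lambda)^r)$. Therefore $\psi_\lambda\to\psi$ in the Schwartz space, uniformly in any conditioning position.

Taking $\mathbf r=\mathbf x_0$ and $\mathbf u=-\mathbf y$ proves (i).

For (ii), condition on $(\theta_j,s_j)$ and apply (10) with $\mathbf r=\sum_{i\ne j}\mathbf y_i$ and $\mathbf u=\mathbf y_j-\mathbf y$. This gives

$$\frac{M_\lambda(\mathbf y,\mathbf w)}{P_\theta(\lambda\mathbf w)}=\mathrm E\left[\frac{P_{\theta_j}(\lambda\mathbf w)}{P_\theta(\lambda\mathbf w)}\,e^{\mathrm i\lambda\langle\mathbf w,\mathbf y_j-\mathbf y\rangle}\,\psi_{\lambda,\theta_j}\big(\rho(\mathbf y_j-\mathbf y)\big)\right].\tag{11}$$

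By (3), $P_{\theta_j}$ and $P_\theta$ integrate the same positive function against two conditional densities. The ratio of these densities is $1+O(\|\theta_j-\theta\|)$ uniformly. Hence the same is true of $P_{\theta_j}/P_\theta$, uniformly in $\lambda$.

Values of $\mathbf y_j$ outside a fixed small neighborhood of $\mathbf y$ contribute less than any power of $1/\rho$ to (11). Inside this neighborhood, write the cone as a graph over its tangent space $\mathcal T$ at $\mathbf y$:

$$\mathbf y_j=\mathbf y+\mathbf t/\rho+O(\|\mathbf t\|^2/\rho^2),\qquad\mathbf t\in\mathcal T.$$

Since $\mathbf w\perp\mathcal T$, the phase in (11) is $O(\lambda^{-1/3}\|\mathbf t\|^2)$. The change of variables contributes the factor $\rho^{-k_j}$. The remaining integrand tends to $f_j(\mathbf y)\psi(\mathbf t)$ and is bounded by $C(1+\|\mathbf t\|)^{-k_j-1}$. Dominated convergence gives (7). ∎

## Appendix D: Proof of Proposition 5

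Let $P$ be the characteristic function of $\mathbf x$. Both $P$ and $\hat P$ have Lipschitz constants bounded in probability, since $\mathrm E\|\mathbf x\|<\infty$. Hoeffding's inequality on a grid of mesh $1/N$ gives, with probability tending to one,

$$\sup_{\|\boldsymbol\zeta\|\le2N}|\hat P-P|\le C\sqrt{(\log N)/N}.$$

On this event, $\hat P/P\to1$ uniformly on the ball of radius $2\lambda$. By (4), also $\lambda\ge c(\sqrt N/\log N)^{1/\gamma}$. We may thus analyze $S$ with $P$ in place of $\hat P$. Put $R=\log\lambda$.

Suppose first that the direction nulled by $\mathbf w$ is at distance $\delta\ge2R/\lambda$ from $\Gamma$. For $\boldsymbol\zeta$ within distance $R$ of $\lambda\mathbf w$, we have $|\boldsymbol\zeta^H\mathbf a_j|\ge\lambda\delta\|\mathbf a_j\|/2$. Hence $\|\nabla Z\|\le4Z/(\lambda\delta)$, and (9) yields

$$\|\nabla\log P(\boldsymbol\zeta)\|\le\frac{CR}{\lambda\delta}.\tag{12}$$

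Thus $S(\mathbf w)<2$ once $\delta\ge C'R^2/\lambda$. This gives the stated distance.

Suppose next that $\mathbf w^H\mathbf a_j(\theta_0)=0$ for a moving source. The embedding property gives $|\mathbf w^H\mathbf a_j(\theta)|\ge c|\theta-\theta_0|$. Take $\boldsymbol\eta\in\mathbb C\mathbf a_j(\theta_0)$ of norm $R$. Choose its phase so that $\boldsymbol\eta^H\mathbf a_j(\theta_0)$ and $\mathbf w^H\dot{\mathbf a}_j(\theta_0)$ are perpendicular in the complex plane. Then

$$|(\lambda\mathbf w+\boldsymbol\eta)^H\mathbf a_j(\theta)|\ge c\,(R+\lambda|\theta-\theta_0|).$$

When $\lambda|\theta-\theta_0|$ exceeds a large multiple of $R$, this follows from the triangle inequality. Otherwise it follows from Taylor's formula, whose remainder is $O(R^2/\lambda)$.

Let $P_j$ be the characteristic function of $\mathbf y_j$, and put $\phi(\tau)=\mathrm E[e^{-v_j\tau^2/2}]$. The function $\phi$ is integrable because $\mathrm E[v_j^{-1/2}]<\infty$. We have

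$$P_j(\lambda\mathbf w)\ge\frac c\lambda,\qquad P_j(\lambda\mathbf w+\boldsymbol\eta)\le\frac C\lambda\int_{cR}^\infty\phi(\tau)\,d\tau.$$

The ratio of these two values tends to infinity uniformly in $\theta_0$. For a static source, the ratio is $1/\phi(R\|\mathbf a_j\|)$, which also tends to infinity.

The tracks are disjoint, so (12), applied to each other source, shows that its $P_i$ changes only by a factor $1+o(1)$. Finally, $P\asymp\prod_iP_i$, since $q$ is bounded above and below. Hence $S(\mathbf w)\ge2$ for large $N$. All constants stay bounded under small $C^2$ changes of the maps $\mathbf a_j$. ∎

## Appendix E: Proof of Proposition 6

Choose a smooth vector function $\mathbf e$ supported in the interior of $\Theta_1$, with $\mathbf e\notin\mathbb C\mathbf a_1+\mathbb R\dot{\mathbf a}_1$ at some position. Put

$$\mathbf a_1^\pm(\theta)=\mathbf a_1(\theta)\pm h^{r+1}\mathbf e(\theta)\cos(\theta/h).$$

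Both maps tend to $\mathbf a_1$ in $C^r$ as $h\to0$. Their tracks are graphs over $\Gamma_1$ with slopes $O(h^r)$. At a crest of the cosine near the chosen position, the graphs are at least $ch^{r+1}$ apart. So their Hausdorff distance is at least $ch^{r+1}$.

Let $G(\theta,\tau)$ be the density of $\theta_1$ at $\theta$, times the density of $\mathbf x$ when the first mixing vector is $\mathbf a_1(\theta)+h^{r+1}\mathbf e(\theta)\cos\tau$. The tracks are disjoint, so the mixing matrices are uniformly nonsingular. The signals are Gaussian, so $G$ is a smooth $L^1$-valued function whose derivatives are bounded uniformly in small $h$.

The two densities of $\mathbf x$ are $\int G(\theta,\theta/h)\,d\theta$ and $\int G(\theta,\theta/h+\pi)\,d\theta$. Expand $G=\sum_lG_l(\theta)e^{\mathrm il\tau}$. The term with $l=0$ is common to both densities. The other coefficients vanish near the endpoints, so integration by parts gives

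$$\Big\|\int G_l(\theta)e^{\mathrm il\theta/h}d\theta\Big\|_{L^1}\le C_k(h/|l|)^k$$

for every $k$. The one-sample total variation distance is therefore $O(h^k)$ for every $k\ge2$.

Take $h=N^{-\varepsilon}$ with $0<\varepsilon(r+1)<\kappa$, and take $k>1/\varepsilon$. The distance between the two $N$-sample distributions tends to zero. The two sets $\Gamma$, however, are more than $2N^{-\kappa}$ apart for large $N$. No estimator can succeed for both with probability tending to one. ∎
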